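\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{A short proof of diameter scaling for\\
network-constrained averaging with noisy links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network-constrained averaging, each node of a graph holds a number
and must learn the average by exchanging messages with its neighbors.
For links with additive white Gaussian noise, Noorshams and Wainwright
proved that a fixed accuracy can be reached in a number of rounds
proportional to the diameter on cycles and grids, and up to logarithmic
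factors on regular random geometric graphs. Their proof combines
stochastic approximation with a canonical-path bound on a spectral gap.
We give an elementary proof in the same model: a fixed graph on which
the algorithm may depend, synchronous rounds, and no power constraint.
The nodes pass partial sums along a spanning tree, and a telescoping sum
shows that each node then sees independent, unbiased samples of the
average. On every connected graph with $n$ nodes, diameter $D$ and noise
variance $\sigma^2$, this gives mean-squared error at most
$\sigma^2\delta$ within $2D+1/(n\delta)$ rounds, and almost sure
convergence to the exact average.
\end{abstract}

\section{Introduction}

Suppose that each node of a network holds a real number, and that all
nodes wish to learn the average while communicating only with their
neighbors. This task is a basic step in sensor fusion and distributed
optimization. It has been studied at length, both for perfect links
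(e.g., \cite{Boyd,Benezit,MVR}) and for noisy ones (e.g., \cite{KM,RW}
and the survey \cite{Survey}).

This paper concerns links with additive white Gaussian noise (AWGN), and
the way in which the number of rounds needed for a given accuracy grows
with the network. The damped updates of Rajagopal and Wainwright
\cite{RW} take $O(n^2)$ rounds on a cycle with $n$ nodes and $O(n)$
rounds on a grid. Noorshams and Wainwright \cite{NW} reduced these
counts to the order of the diameter, and came within logarithmic factors
of the diameter on random geometric graphs. Their two-phase algorithm
places path averaging, in the spirit of B\'en\'ezit et al.\
\cite{Benezit}, inside a stochastic approximation loop. Their proof,
which is the only one we know of, splits the error into two components,
solves a recursive inequality, bounds a spectral gap by canonical paths,
and obtains almost sure convergence from the ODE method.

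Our contribution is a much shorter proof of their theorem. The theorem
asserts that a suitable algorithm exists, and we choose one whose error
can be written down exactly. In every round, the nodes pass partial sums
in both directions along a spanning tree. After an initial delay, each
node obtains one unbiased sample of the average per round. No noise
variable affects two samples at the same node, so these samples are
independent. The theorem then reduces to the variance of a sample mean
and the strong law of large numbers. The argument applies to every
connected graph, and the resulting bound does not depend on the initial
values.

The ingredients of the algorithm are known. Its noiseless recursion is
belief propagation on a tree, in the form described by Moallemi and Van
Roy \cite[Sec.~II-A]{MVR}. Exact noiseless averaging on a breadth-first
spanning tree is standard; see \cite[Sec.~2.2]{HJOV}. Kar and Moura
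\cite{KM} suppress noise by averaging restarted runs of a consensus
algorithm, and the inner phase of \cite{NW} averages copies sent back to
back along a path. Sundaram and Hadjicostis \cite{SH} extract unbiased
estimates from finitely many noisy linear iterations. Trees are also
used for lossy averaging by Su and El Gamal \cite{SEG} and by Yang,
Grover and Kar \cite{YGK}, who show how distortion accumulates over the
edges. What we add is the observation that the tree recursion, left
running under noise, produces independent samples, and that this fact
suffices for the whole theorem of \cite{NW}.

Section~\ref{SecSetup} fixes the model, Section~\ref{SecMain} states the
results and the algorithm, and Section~\ref{SecProof} contains the
complete proof. Section~\ref{SecVariants}, which that proof does not
use, shows that the theorem also holds when averages are sent in place
of sums, and gives a short analysis of the original two-phase algorithm.
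Section~\ref{SecDiscussion} discusses limitations.

\medskip
\noindent\textbf{Notation:} We write $\one$ for the all-ones vector,
$\|\cdot\|$ for the Euclidean norm, and $N(\mu,s^2)$ for the Gaussian
law with mean $\mu$ and variance $s^2$. Logarithms are natural.

\section{Background and problem set-up}\label{SecSetup}

We first recall the model and the graph families of \cite{NW}.

\subsection{Network-constrained averaging}

Let $G$ be a connected undirected graph on the nodes $1,\dots,n$, where
$n\ge3$, and let $D$ be its diameter. Node $i$ starts with a fixed value
$\theta_i(0)$, and the target is
$\bar\theta=\frac1n\sum_i\theta_i(0)$. Time runs in synchronous rounds
$t=1,2,\dots$. A \emph{graph-respecting} algorithm sends at most one
real number per round in each direction of each edge. When $i$ sends
$x_{ij}(t)$ to $j$, node $j$ receives
\begin{equation}\label{EqChannel}
y_{ij}(t)=x_{ij}(t)+z_{ij}(t),
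\end{equation}
where the $z_{ij}(t)\sim N(0,\sigma^2)$ are independent over directed
edges and rounds. After round $t$, node $i$ holds an estimate
$\theta_i(t)$, and the error is measured by
\[
\MSE(\theta(t))=\frac1n\sum_{i=1}^n
\E\big[(\theta_i(t)-\bar\theta)^2\big].
\]
As in \cite{NW}, the algorithm is specified for each graph, and no bound
is imposed on the transmitted numbers.

\subsection{Graph topologies}

The three families are the cycle, the two-dimensional grid, and the
random geometric graph (RGG). For the last two, the unit square is cut
into an $m\times m$ array of small squares, with $m\ge2$, and any two
nodes in squares that share a side are joined by an edge. The grid has
$m=\sqrt n$ and one node per square. The RGG has $m=\sqrt{n/(c\log n)}$,
rounded down, for a constant $c>0$. It is \emph{regular} if every square
is occupied and contains $\Theta(\log n)$ nodes. Regularity is a
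hypothesis of the theorem in \cite{NW}, and we keep it.

Nodes in different squares are joined by a walk of at most $2m-2$ steps
through adjacent squares. Nodes in the same square have a common
neighbor in an adjacent square. Hence
\begin{equation}\label{EqDiam}
D\le n/2\quad\text{for the cycle},\qquad
D\le 2m\quad\text{for the grid and the regular RGG}.
\end{equation}

\section{Algorithm and its properties}\label{SecMain}

\subsection{Theoretical guarantees}

The result to be proved is the following. Its constants do not depend on
$n$, $\delta$ or $\sigma^2$.

\begin{theorem}[Noorshams and Wainwright {\cite[Theorem 1]{NW}}]
\label{ThmNW}
On each of the three graph families, with AWGN links of variance
$\sigma^2$, some graph-respecting algorithm has the following
properties.
\begin{enumerate}[(a)]
\item Almost surely, $\theta(t)\to\widetilde\theta\,\one$ for some real
$\widetilde\theta$.
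\item For all sufficiently small $\delta>0$ (in case (iii),
$\widetilde\delta>0$):
\begin{enumerate}[(i)]
\item on the cycle, $\MSE(\theta(T))\le3\sigma^2\delta$ at a time
\[
T\le c_0\,n\,\max\Big\{\frac1\delta\log\frac1\delta,\
\frac{\MSE(\theta(0))}{\sigma^2\delta^2}\Big\};
\]
\item on the grid, $\MSE(\theta(T))=O(\sigma^2\delta)$ at a time
\[
T\le c_0\sqrt n\,\max\Big\{\frac1\delta\log\frac1\delta,\
\frac{\MSE(\theta(0))}{\sigma^2\delta^2}\Big\};
\]
\item on a regular RGG, with $\delta=\widetilde\delta/(\log n)^2$, we
have $\MSE(\theta(T))=O(\sigma^2\widetilde\delta)$ at a time
\[
T\le c_0\sqrt{n(\log n)^3}\,\max\Big\{\frac1{\widetilde\delta}
\log\frac{(\log n)^2}{\widetilde\delta},\
\frac{\MSE(\theta(0))}{\sigma^2\widetilde\delta^2}\Big\}.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

We deduce it from a stronger statement.

\begin{theorem}\label{ThmTree}
On every connected graph $G$ with AWGN links of variance $\sigma^2$,
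there is a graph-respecting algorithm, depending only on $G$, such that
$\theta(t)\to\bar\theta\,\one$ almost surely and
\begin{equation}\label{EqExact}
\MSE(\theta(t))=\frac{(n-1)\,\sigma^2}{n^2\,(t-2D+1)}
\qquad\text{for all }t\ge2D.
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:} The limit in Theorem~\ref{ThmTree} is the
true average, whereas the limit in \cite{NW} is a random perturbation of
it. Also, the algorithm is not tuned to $\delta$ or $\sigma^2$, so a
single run serves every tolerance.

\subsection{Optimality of the results}

The usual diameter bound, also noted in \cite{NW}, applies here. If $i$
and $j$ are at distance $D$ and $t<D$, then the law of $\theta_i(t)$
does not depend on $\theta_j(0)$. The error of any algorithm at time $t$
is therefore unbounded over initial values. For $\delta\ge1/n$, formula
\eqref{EqExact} gives error at most $\sigma^2\delta$ at time $2D$, which
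is within a factor of two of this worst-case lower bound.

\subsection{Description of algorithm}\label{SecAlg}

Fix a spanning tree of $G$ and an integer $L$ at least as large as the
diameter of the tree. Unless stated otherwise, we use a breadth-first
tree and $L=2D$. This is valid because every node of such a tree is
within $D$ steps of the starting node. Node $i$ needs to know $n$, $L$
and its set $\Nb(i)$ of tree neighbors.

Set $y_{ij}(0)=0$. In each round $t\ge1$, node $i$ does the following.
\begin{enumerate}[1)]
\item To each $j\in\Nb(i)$ it sends its own value plus what it last
heard from its other tree neighbors:
\begin{equation}\label{EqSend}
x_{ij}(t)=\theta_i(0)+\sum_{k\in\Nb(i)\setminus\{j\}}y_{ki}(t-1).
\end{equation}
\item From the messages it receives, it forms the sample
\begin{equation}\label{EqSample}
\eta_i(t)=\frac1n\Big(\theta_i(0)+\sum_{k\in\Nb(i)}y_{ki}(t)\Big).
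\end{equation}
\item If $t\ge L$, it sets $\theta_i(t)$ to the mean of
$\eta_i(L),\dots,\eta_i(t)$. Otherwise it keeps
$\theta_i(t)=\theta_i(0)$.
\end{enumerate}
Each tree edge carries one number per direction per round, so the
algorithm is graph-respecting.

\section{Proof of Theorems~\ref{ThmNW} and~\ref{ThmTree}}
\label{SecProof}

We state one lemma, derive both theorems from it, and then prove it.

\subsection{Main steps}\label{SecSteps}

\begin{lemma}\label{LemIID}
For each node $r$, the samples $\eta_r(L),\eta_r(L+1),\dots$ are
independent, each with law $N\big(\bar\theta,(n-1)\sigma^2/n^2\big)$.
\end{lemma}

For $t\ge L=2D$, the estimate $\theta_r(t)$ is the mean of $t-2D+1$ of
these samples, which gives \eqref{EqExact}. By the strong law of large
numbers, $\theta_r(t)\to\bar\theta$ almost surely at each of the
finitely many nodes. This proves Theorem~\ref{ThmTree}, and with it
part (a) of Theorem~\ref{ThmNW}.

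For part (b), let $\delta\le1/e$; in case (iii), let
$\widetilde\delta\le1/e$, so that $\delta\le\widetilde\delta\le1/e$. By
\eqref{EqExact}, we have $\MSE(\theta(T))\le\sigma^2\delta$ at time
\[
T=2D+\Big\lfloor\frac1{n\delta}\Big\rfloor\le\frac{3D}{\delta}.
\]
By \eqref{EqDiam}, in the three cases $3D/\delta$ is at most
\[
\frac{3n}{2\delta},\qquad \frac{6\sqrt n}{\delta},\qquad
\frac{6}{\sqrt c}\,\frac{\sqrt{n(\log n)^3}}{\widetilde\delta},
\]
respectively. Since $\log(1/\delta)\ge1$, the first entry of each
maximum in Theorem~\ref{ThmNW} already covers these bounds, with
$c_0=6\max\{1,c^{-1/2}\}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{LemIID}}

Root the tree at $r$. For $v\ne r$, let $p(v)$ be the parent of $v$ and
$d(v)$ its depth, so that $1\le d(v)\le L$. Fix $t\ge L$ and put
\[
Y_v=y_{v,p(v)}\big(t+1-d(v)\big),\qquad
Z_v(t)=z_{v,p(v)}\big(t+1-d(v)\big).
\]
These time indices are at least $1$, and the index of a child is one
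less than that of its parent. Thus \eqref{EqChannel}, \eqref{EqSend} and
\eqref{EqSample} read
\[
Y_v=\theta_v(0)+\sum_{k:\,p(k)=v}Y_k+Z_v(t)\quad(v\ne r),
\qquad
n\,\eta_r(t)=\theta_r(0)+\sum_{k:\,p(k)=r}Y_k .
\]
Add these $n$ equations. Each $Y_v$ appears once on each side and
cancels, leaving
\begin{equation}\label{EqKey}
\eta_r(t)=\bar\theta+\frac1n\sum_{v\ne r}Z_v(t).
\end{equation}
Different nodes $v$ use different edges, and for a fixed $v$, different
values of $t$ use different rounds. So the $Z_v(t)$, over all $v\ne r$
and $t\ge L$, are distinct channel noises, and hence independent
$N(0,\sigma^2)$ variables. The lemma follows from \eqref{EqKey}.
\hfill$\square$

\section{Two complements}\label{SecVariants}

The proof of Theorem~\ref{ThmNW} is now complete. This section shows
that a short proof depends neither on large messages nor on replacing
the algorithm of \cite{NW}.

\subsection{Sending averages in place of sums}

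A message \eqref{EqSend} can be a sum of nearly $n$ values. To avoid
this, let $n_{ij}$ be the number of nodes on the side of $i$ when the
tree edge $(i,j)$ is removed. In the \emph{rescaled algorithm}, node $i$
transmits $x_{ij}(t)/n_{ij}$, and node $j$ multiplies what it receives
by $n_{ij}$. These are the limiting weights of \cite{MVR}.

\begin{proposition}\label{PropRescaled}
For the rescaled algorithm, $\theta(t)\to\bar\theta\,\one$ almost
surely, and $\MSE(\theta(t))\le L\sigma^2/(t-L+1)$ for $t\ge L$. Every
transmitted number has second moment at most
$\max_v\theta_v(0)^2+L\sigma^2$.
\end{proposition}

The error is thus at most $\sigma^2\delta$ at time
$L+\lfloor L/\delta\rfloor\le4D/\delta$, for $\delta\le1$. As in
Section~\ref{SecSteps}, the rescaled algorithm therefore satisfies
Theorem~\ref{ThmNW} too. For comparison, the algorithm of \cite{NW}
transmits unnormalized sums, with their accumulated noise, along routes
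that cross the whole network.

\begin{proof}
Rescaling replaces $z_{ij}(t)$ by $n_{ij}z_{ij}(t)$. In \eqref{EqKey},
it multiplies $Z_v(t)$ by the size $n_v=n_{v,p(v)}$ of the subtree
rooted at $v$. A node at depth $d$ lies in exactly $d\le L$ of these
subtrees, so
\begin{equation}\label{EqCount}
\sum_{v\ne r}n_v^2\le n\sum_{v\ne r}n_v\le n^2L .
\end{equation}
The samples at $r$ are therefore i.i.d.\ with mean $\bar\theta$ and
variance at most $L\sigma^2$. This gives the first two claims.

For the last claim, root the tree at $j$ and unroll \eqref{EqSend}. Then
$x_{ij}(t)$ is the sum of the initial values of $i$ and of its
descendants within distance $t-1$, plus an independent noise of variance
$n_v^2\sigma^2$ for each such descendant $v\ne i$. Its mean is at most
$n_{ij}\max_v|\theta_v(0)|$ in absolute value. Its variance is at most
$n_{ij}^2L\sigma^2$, by the count \eqref{EqCount} applied to the subtree
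rooted at $i$. Dividing $x_{ij}(t)$ by $n_{ij}$ gives the claim.
\end{proof}

\subsection{The two-phase algorithm}

In this subsection, $\tau=0,1,\dots$ counts the outer steps of the
algorithm of \cite{NW}. Each takes $O(n)$ rounds on the cycle and $O(m)$
rounds otherwise, and has the form
\[
\theta(\tau+1)=\theta(\tau)
-\epsilon_\tau\big\{(I-W_\tau)\theta(\tau)+v_\tau\big\},
\qquad \epsilon_\tau=\frac1{\lambda(\tau+1/\delta)}.
\]
The pairs $(W_\tau,v_\tau)$ are independent copies of a pair $(W,v)$,
and $\lambda$ is the second smallest eigenvalue of $I-\E W$. On the
cycle, $W$ equals $J=\one\one^T/n$. On the other graphs, one node is
drawn uniformly from each square and a fair coin selects rows or
columns, all independently. Then $W$ averages the drawn values within
each row (or column) of squares, and leaves the other values alone.
Given $W$, the coordinates of $v$ are centered and have variance at most
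$\sigma^2$. Indeed, on a route of $\ell$ nodes, the forward sum
contributes at most $\sigma^2/\ell$, and the mean of the $\ell$ returned
copies contributes at most $(\ell-1)\sigma^2/\ell$.

In every case, $W$ is an orthogonal projection with $W\one=\one$. In
particular, $\lambda\le1$, with equality on the cycle.

\begin{proposition}\label{PropTwoPhase}
The two-phase algorithm has the following properties.
\begin{enumerate}[(a)]
\item On a grid or regular RGG with at most $K$ nodes per square,
$\lambda\ge3/(8K)$.
\item If $0<\delta\le\lambda$, then $\theta(\tau)$ converges almost
surely to a multiple of $\one$, and
\[
\MSE(\theta(\tau))\le\frac{\MSE(\theta(0))}{1+\delta\tau}
+\frac{2\sigma^2\delta}{\lambda^2}.
\]
\end{enumerate}
\end{proposition}

To recover Theorem~\ref{ThmNW} for this algorithm, put $\rho=\delta$ in
cases (i) and (ii), and $\rho=\widetilde\delta$ in case (iii). Take
$\tau=\lfloor\MSE(\theta(0))/(\sigma^2\delta\rho)\rfloor$, so that the
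first error term is at most $\sigma^2\rho$. The second equals
$2\sigma^2\delta$ on the cycle. It is $O(\sigma^2\rho)$ on the other
graphs, because $K=1$ for the grid and $K=O(\log n)$ for the RGG. The
same bounds give $\delta\le\lambda$ for small $\rho$. The number of
rounds is covered by the second entry of each maximum.

\begin{proof}
(a) Fix $x\in\mathbb R^n$. Let $X=(X_Q)$ be the $m\times m$ array of its
values at the drawn nodes, let $\bar X$ be the mean of the array, and
put $\mu=\E\bar X$. Row averaging $R$ and column averaging $C$ are
commuting orthogonal projections on arrays, and $RC$ replaces every
entry by the overall mean. Hence
\[
(I-R)+(I-C)-(I-RC)=(I-R)(I-C)
\]
is positive semidefinite. (This is the two-variable case of the
Efron--Stein inequality \cite{ES}.) It follows that
\[
x^T(I-\E W)x\ \ge\ \frac12\,\E\sum_Q(X_Q-\bar X)^2
=\frac12\Big(\sum_Q\E(X_Q-\mu)^2-m^2\var\bar X\Big).
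\]
By independence,
$m^2\var\bar X=m^{-2}\sum_Q\var X_Q\le\frac14\sum_Q\E(X_Q-\mu)^2$. Each
node is drawn with probability at least $1/K$, so
\[
x^T(I-\E W)x\ \ge\ \frac3{8K}\sum_i(x_i-\mu)^2
\ \ge\ \frac3{8K}\,\|x-Jx\|^2 .
\]

(b) As in \cite{NW}, split the error $\theta(\tau)-\bar\theta\one$ into
the orthogonal parts $a_\tau=J\theta(\tau)-\bar\theta\one$ and
$b_\tau=(I-J)\theta(\tau)$. Then
$a_\tau=-\sum_{k<\tau}\epsilon_kJv_k$. Because $I-W$ is an orthogonal
projection,
\[
\|b-\epsilon(I-W)b\|^2=\|b\|^2-\epsilon(2-\epsilon)\,b^T(I-W)b .
\]
Since $\epsilon_\tau\le1$ and $v_\tau$ is centered given $W_\tau$ and
the past, we obtain
\begin{equation}\label{EqDrift}
\E\big[\|b_{\tau+1}\|^2\mid\theta(0),\dots,\theta(\tau)\big]
\le(1-\lambda\epsilon_\tau)\|b_\tau\|^2
+\epsilon_\tau^2\,\E\|(I-J)v\|^2 .
\end{equation}
The step sizes satisfy
\[
\prod_{k<\tau}(1-\lambda\epsilon_k)
\le\prod_{k<\tau}\frac{k+1/\delta}{k+1+1/\delta}=\frac1{1+\delta\tau},
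\qquad
\sum_{k\ge0}\epsilon_k^2\le\frac{\delta^2+\delta}{\lambda^2}
\le\frac{2\delta}{\lambda^2}.
\]
Iterate \eqref{EqDrift} and add
$\E\|a_\tau\|^2=\E\|Jv\|^2\sum_{k<\tau}\epsilon_k^2$. The error bound
follows, since $\E\|Jv\|^2+\E\|(I-J)v\|^2=\E\|v\|^2\le n\sigma^2$.

For convergence we use the supermartingale argument of Robbins and
Siegmund \cite{RS}; Kar and Moura \cite{KM} argue similarly for
consensus. Martingales bounded in $L^2$ and nonnegative supermartingales
converge almost surely to finite limits \cite{Durrett}. The first fact
applies to $a_\tau$. By \eqref{EqDrift}, the second applies to
$\|b_\tau\|^2+n\sigma^2\sum_{k\ge\tau}\epsilon_k^2$, so $\|b_\tau\|^2$
converges. Taking expectations in \eqref{EqDrift} and summing gives
$\E\sum_\tau\epsilon_\tau\|b_\tau\|^2<\infty$. As
$\sum_\tau\epsilon_\tau=\infty$, the limit of $\|b_\tau\|^2$ is zero
almost surely.
\end{proof}

\section{Discussion}\label{SecDiscussion}

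The diameter scaling of \cite{NW} follows from the single identity
\eqref{EqKey}. Gaussianity plays no role in Theorem~\ref{ThmTree}: the
same proof works for any i.i.d.\ centered link noise of variance
$\sigma^2$.

The tree algorithm requires the nodes to know $n$ and to keep their
initial values, and its rescaled form also requires the subtree sizes.
Dependence on the graph is part of the model; the step size in
\cite{NW}, for instance, involves the eigenvalue $\lambda$. On the grid
and the regular RGG, a suitable tree is given by a local rule. Each node
attaches to the lowest-numbered node in the square to its left, or in
the square below if it lies in the first column. In the bottom left
square, the lowest-numbered node is the root, and the others attach to
the lowest-numbered node in the square to their right. All depths are at
most $2m$, so one may take $L=4m$, and the bounds of
Theorem~\ref{ThmNW} are unchanged.

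A fixed tree is vulnerable to the loss of a link. Like the theorem of
\cite{NW}, our results do not address failing links, changing graphs, or
a power budget that is independent of the size of the network.

\end{document}
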